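\documentclass[12pt]{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\dsum}{\sum_{j=1}^{J}\sum_{i=1}^{N_j}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\asim}{\overset{a}{\sim}}

\begin{document}

\title{Smooth Tests for Normality in ANOVA with Many Groups:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smooth tests for normality in the analysis of variance (ANOVA) are computed from standardized residuals, so their behavior depends on the effect of estimating a possibly diverging number of means or variances. Jia, Song and Wei determined this effect in three one-way models and deduced Chi-square limits, power properties, and the validity of a data-driven choice of order. We give a short proof of these results. It rests on one finite-sample inequality, proved from a single Taylor expansion and the fact that standardized residuals have mean square exactly one. The same inequality serves all three models, under the null hypothesis and under fixed and local alternatives. The proof needs four moments instead of six and, in the model with heterogeneous means, no condition on the individual group sizes.

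\medskip\noindent
\textbf{Keywords:} ANOVA; Estimation effects; Many groups; Smooth tests; Standardized residuals
\end{abstract}

\section{Introduction}

Exact inference in the analysis of variance (ANOVA) presumes normal errors \citep{scheffe}. Since the errors are unobserved, this assumption has to be checked on residuals, and fitting the model changes the distribution of a test statistic even in large samples. The change is harder to control when the number of groups $J$ grows with the sample size $N$, because the errors in many estimated parameters can accumulate \citep{ns}.

For a fixed number of parameters the subject is classical. The smooth test of \citet{neyman} was adapted to composite hypotheses by \citet{tp}, tests based on regression residuals were studied by \citet{pk}, and data-driven smooth tests were developed by \citet{ledwina} and \citet{ikl}. For a growing number of parameters, \citet{ml} treated the empirical process of residuals in one-way layouts with homoscedastic normal errors, and \citet{mammen} and \citet{cl} treated it in linear models.

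The closest work is that of \citet{jsw}, henceforth JSW. Their main result is a linear expansion of the components of the smooth statistic, with the resulting limit laws, in three one-way models where $J$ may diverge. Theirs is the only proof of this result that we know. It expands first the basis function and then the normal distribution function, and bounds the remainders model by model. This involves moments of double and triple sums within groups, fourth powers of the estimation errors, and the removal of estimated standard deviations from denominators.

In this article we replace those calculations by one inequality, which comes from two observations. First, the difference between a standardized residual and its error is linear in the errors of the fitted mean and standard deviation, with coefficients $-1$ and minus the residual itself. The residuals have mean square exactly one, so sums of squares control all second-order terms, and no random denominator has to be estimated. Second, the parameter errors are constant within groups. They therefore interact with a centered function of the observations only through its $J$ group averages, and $2|xy|\le x^2+y^2$ disposes of this interaction whatever the dependence between the factors.

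Our contribution is this argument. It yields Theorems 1--10 and Corollaries 1--2 of JSW under weaker conditions, and the only limit theorem it calls on is the Lindeberg--Feller theorem. The tests and the form of their limits are due to JSW. Linearization in the estimated parameters is standard, and \citet{cl} already judge a fit by the average error and average squared error of its fitted values. The final steps, from the expansion to the limit laws and the selection rule, follow the usual lines and are included in full.

Section \ref{sec:frame} fixes the hypotheses and notation. Section \ref{sec:main} states the inequality and the limit theorems, Section \ref{sec:dd} treats the data-driven test, and Section \ref{sec:end} closes the paper. The Appendix contains the proofs.

\section{The testing framework}\label{sec:frame}

Let $e$ be a standardized error with distribution function $F$, and let $\Phi$ and $\phi$ be the standard normal distribution function and density. Take an orthonormal system $\pi_0\equiv1,\pi_1,\pi_2,\ldots$ in $L_2[0,1]$, fix an order $K$, and write
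\[
\bm\pi_K=(\pi_1,\ldots,\pi_K)^\top,\qquad \bm g(x)=\bm\pi_K(\Phi(x)),\qquad \bm a_K=\E[\bm g(e)].
\]
If $F=\Phi$, then $\Phi(e)$ is uniform, so $\bm g(e)$ has mean zero and identity covariance matrix. A smooth test rejects normality when an estimate of $\bm a_K$ is far from zero.

For a fixed distribution function $Q$, we consider the null hypothesis, the fixed alternative and the local alternative
\[
H_0:F=\Phi,\qquad H_1:F=Q,\qquad H_{1L}:F=(1-N^{-1/2})\Phi+N^{-1/2}Q .
\]
We do not require $\bm a_K\neq\bm 0$ under $H_1$. Under $H_{1L}$ we have $\bm a_K=N^{-1/2}\bm\Delta_K$, where $\bm\Delta_K=\int\bm g\,\mathrm dQ$. The normalization of the test involves
\[
\bm c_1=\int x\,\bm g(x)\,\mathrm d\Phi(x),\qquad
\bm c_2=\int x^2\bm g(x)\,\mathrm d\Phi(x),\qquad
\bm\Sigma_K=\mathbf I_K-\bm c_1\bm c_1^\top-\tfrac12\bm c_2\bm c_2^\top .
\]

\section{Smooth tests in one-way fixed effects models}\label{sec:main}

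All the models have the form
\[
Y_{ij}=\mu_j+\sigma_je_{ij},\qquad i=1,\ldots,N_j,\quad j=1,\ldots,J,\qquad N=\sum_{j=1}^JN_j,
\]
with $\sigma_j>0$. Given estimators $\widehat\mu_j$, we take $\widehat\sigma_j^2$ to be the average of the squared residuals $(Y_{i\ell}-\widehat\mu_\ell)^2$ over the \emph{block} containing group $j$. Either each group is its own block, or the variances are equal and the whole sample is one block. Put
\[
\widehat e_{ij}=\frac{Y_{ij}-\widehat\mu_j}{\widehat\sigma_j},\qquad
u_j=\frac{\widehat\mu_j-\mu_j}{\sigma_j},\qquad
U=\sum_{j=1}^JN_j\E[u_j^2].
\]
The following inequality accounts for all the estimation effects.

\begin{theorem}\label{thm:bound}
Let the $e_{ij}$ be i.i.d.\ with mean zero, unit variance and finite fourth moment, and let every $\widehat\sigma_j$ be almost surely positive. Let $g:\mathbb R\to\mathbb R$ be twice differentiable with $|g'|,|g''|\le M$, and put $d_1=\E[g'(e)]$, $d_2=\E[eg'(e)]$ and
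\[
R=\dsum\Big\{g(\widehat e_{ij})-g(e_{ij})+d_1u_j+\frac{d_2}{2}(e_{ij}^2-1)\Big\}.
\]
Then, for any group sizes and any estimators $\widehat\mu_j$,
\[
\E|R|\le 11M\big(U+J\,\E[e^4]\big).
\]
\end{theorem}

To apply Theorem \ref{thm:bound} to a model, one only has to compute $\sum_jN_ju_j$ and bound $U$. We do so under two assumptions.

\begin{assumption}\label{as:e}
For each $N$, the $e_{ij}$ are i.i.d.\ with distribution function $F$ given by $H_0$, $H_1$ or $H_{1L}$, where $Q$ is continuous and has mean zero, unit variance and finite fourth moment.
\end{assumption}

\begin{assumption}\label{as:pi}
The functions $\pi_1,\ldots,\pi_K$ have bounded first and second derivatives on $[0,1]$.
\end{assumption}

Both follow from the corresponding assumptions of JSW. The tests are quadratic forms in
\[
\bm T_K=\frac1N\dsum\bm\pi_K\big(\Phi(\widehat e_{ij})\big).
\]
To describe its expansion, let $\bm d_1=\E[\bm g'(e)]$ and $\bm d_2=\E[e\bm g'(e)]$, and for a real weight $w$ define
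\[
\bm\zeta(x,w)=\bm g(x)-\bm a_K-\bm d_1wx-\frac{\bm d_2}{2}(x^2-1),\qquad
\bm\Xi_K(w)=\var[\bm\zeta(e,w)].
\]

\subsection{Common variances, with common or heterogeneous means}

In Model I, all groups have the same mean and variance, and the mean is estimated by the grand mean. In Model II, only the variance is common, and $\widehat\mu_j=\overline Y_j$ is the mean of group $j$. In both, the whole sample is one block. Merging the groups turns Model I into Model II with a single group, so \emph{in Model I we set $J=1$}, whatever the original number of groups. Since $u_j=N_j^{-1}\sum_ie_{ij}$,
\begin{equation}\label{eq:u12}
\sum_{j=1}^JN_ju_j=\dsum e_{ij},\qquad U=J.
\end{equation}
The test statistic is $N\widehat\Psi_K^2$, where $\widehat\Psi_K^2=\bm T_K^\top\bm\Sigma_K^{-1}\bm T_K$.

\begin{theorem}\label{thm:common}
Consider Model I or II under Assumptions \ref{as:e} and \ref{as:pi}, with $N\to\infty$ and $J=o(N^{1/2})$. The matrix $\bm\Sigma_K$ is positive definite, and
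\begin{equation}\label{eq:exp12}
\bm T_K=\bm a_K+\frac1N\dsum\bm\zeta(e_{ij},1)+O_p\Big(\frac JN\Big).
\end{equation}
Under $H_0$ and $H_{1L}$, this also holds with $\bm c_1,\bm c_2$ in place of $\bm d_1,\bm d_2$. Moreover:
\begin{itemize}
\item[(1)] Under $H_0$, $N\widehat\Psi_K^2\dto\chi_K^2$.
\item[(2)] Under $H_1$, $\widehat\Psi_K^2\pto\bm a_K^\top\bm\Sigma_K^{-1}\bm a_K$ and
\[
\sqrt N\big(\widehat\Psi_K^2-\bm a_K^\top\bm\Sigma_K^{-1}\bm a_K\big)\dto
\mathcal N\big(0,\,4\bm a_K^\top\bm\Sigma_K^{-1}\bm\Xi_K(1)\bm\Sigma_K^{-1}\bm a_K\big).
\]
\item[(3)] Under $H_{1L}$, $N\widehat\Psi_K^2\dto\chi_K^2(\bm\Delta_K^\top\bm\Sigma_K^{-1}\bm\Delta_K)$, the noncentral Chi-square law.
\end{itemize}
\end{theorem}

The remainder in \eqref{eq:exp12} is $o_p(N^{-1/2})$, and $\bm\Xi_K(1)$ is the covariance matrix that JSW write out entry by entry as $\bm\Xi_K$. Thus Theorem \ref{thm:common} contains their Theorems 1--6 and Corollary 1. It also allows groups of bounded size, whose means cannot be estimated consistently.

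\subsection{Heterogeneous variances with a common mean}

In Model III, $\mu_j=\mu$ is estimated by $\widehat\mu=J^{-1}\sum_j\overline Y_j$, and each group is a block. Let
\[
p_j=\frac{N_j}{N},\qquad q_j=\frac{JN_j}{N},\qquad
w_j=\frac{\sigma_j}{q_j}\sum_{\ell=1}^J\frac{p_\ell}{\sigma_\ell}.
\]

\begin{assumption}\label{as:design}
There are positive constants $\underline\sigma,\overline\sigma,\underline q$ such that $\underline\sigma\le\sigma_j\le\overline\sigma$ and $q_j\ge\underline q$ for all $j$ and $N$.
\end{assumption}

Here $\widehat\mu-\mu=N^{-1}\sum_{j}\sum_i\sigma_je_{ij}/q_j$ and $u_j=(\widehat\mu-\mu)/\sigma_j$. With $W=\overline\sigma/(\underline\sigma\,\underline q)$, it follows that
\begin{equation}\label{eq:u3}
\sum_{j=1}^JN_ju_j=\dsum w_je_{ij},\qquad U\le W^2,\qquad 0<w_j\le W.
\end{equation}
Define
\[
\bm V_K=\bm\Sigma_K+\sum_{j=1}^Jp_j(w_j-1)^2\,\bm c_1\bm c_1^\top,\qquad
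\bm\Lambda_K=\sum_{j=1}^Jp_j\bm\Xi_K(w_j).
\]
Multiplied out, these are the matrices $\sum_jp_j\bm\Omega_K^{(j)}$ and $\sum_jp_j\bm\Lambda_K^{(j)}$ of JSW. Replacing every $\sigma_\ell$ by $\widehat\sigma_\ell$ gives $\widehat w_j$ and $\widehat{\bm V}_K$. The feasible and infeasible statistics are
\[
\widehat\Psi_K^2=\bm T_K^\top\widehat{\bm V}_K^{-1}\bm T_K,\qquad
\widetilde\Psi_K^2=\bm T_K^\top\bm V_K^{-1}\bm T_K .
\]
The matrices $\bm V_K$ and $\bm\Lambda_K$ vary with $N$ and need not converge. We therefore write $X_N\asim\mathcal L_N$ when the L\'evy distance between the law of $X_N$ and $\mathcal L_N$ tends to zero. If $\mathcal L_N$ converges, this is ordinary convergence in distribution.

\begin{theorem}\label{thm:hetero}
Consider Model III under Assumptions \ref{as:e}--\ref{as:design}, with $N\to\infty$ and $J=o(N^{1/2})$. Then
\begin{equation}\label{eq:exp3}
\bm T_K=\bm a_K+\frac1N\dsum\bm\zeta(e_{ij},w_j)+O_p\Big(\frac JN\Big).
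\end{equation}
Under $H_0$ and $H_{1L}$, this also holds with $\bm c_1,\bm c_2$ in place of $\bm d_1,\bm d_2$. Moreover:
\begin{itemize}
\item[(1)] Under $H_0$, $N\widetilde\Psi_K^2\dto\chi_K^2$.
\item[(2)] Under $H_1$, $\widetilde\Psi_K^2-\bm a_K^\top\bm V_K^{-1}\bm a_K\pto0$ and
\[
\sqrt N\big(\widetilde\Psi_K^2-\bm a_K^\top\bm V_K^{-1}\bm a_K\big)\asim
\mathcal N\big(0,\,4\bm a_K^\top\bm V_K^{-1}\bm\Lambda_K\bm V_K^{-1}\bm a_K\big).
\]
\item[(3)] Under $H_{1L}$, $N\widetilde\Psi_K^2\asim\chi_K^2(\bm\Delta_K^\top\bm V_K^{-1}\bm\Delta_K)$.
\end{itemize}
In each case $\widehat\Psi_K^2=(1+o_p(1))\widetilde\Psi_K^2$. Hence (1), (3) and the first assertion of (2) hold for $\widehat\Psi_K^2$ as well.
\end{theorem}

Theorem \ref{thm:hetero} contains Theorems 7--9 and Corollary 2 of JSW. Table \ref{tab} compares the conditions.

\begin{table}[ht]
\centering\small
\caption{Conditions in addition to $N\to\infty$ and the smoothness of the basis}\label{tab}
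\begin{tabular}{lll}
\toprule
 & JSW & This paper\\
\midrule
Errors & density, six moments & continuous law, four moments\\
\midrule
Model I & none & none\\
\midrule
Model II & $J=o(N^{1/2})$, $\min_jN_j\to\infty$, & $J=o(N^{1/2})$\\
 & $\sum_jN_j^{-1}\to0$ & \\
\midrule
Model III & $J=o(N^{1/2})$, $\min_jN_j\to\infty$, & $J=o(N^{1/2})$,\\
 & $\underline\sigma<\sigma_j<\overline\sigma$, $\underline q<q_j<\overline q$ & $\underline\sigma\le\sigma_j\le\overline\sigma$, $\underline q\le q_j$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
JSW introduce $p_j$ and $q_j$ as limits of the ratios above, and use the ratios themselves in their proof. When $J\to\infty$ the ratios are needed, since their conditions make every limit $p_j$ zero. When $J$ is fixed and the ratios converge, Theorem \ref{thm:hetero} also holds with the limits and a remainder $o_p(N^{-1/2})$. Indeed, passing to the limits changes $w_j$, $\bm V_K$ and $\bm\Lambda_K$ by nonrandom $o(1)$ terms, and the average in \eqref{eq:exp3} by a centered term of variance $o(N^{-1})$. The rest of the proof is unaffected.
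\end{remark}

\begin{remark}
Suppose that both the means and the variances are unrestricted and are estimated within groups, with all $N_j\ge2$. This model is not treated by JSW. Since \eqref{eq:u12} still holds, Theorem \ref{thm:common} holds for it with the same proof. The model also shows that the order $J$ in Theorem \ref{thm:bound} cannot be improved in general. If all $N_j=2$, the standardized residuals are $\pm1$, so $\E[R]=J\{g(1)+g(-1)-2\E[g(e)]\}$.
\end{remark}

\section{Data-driven choice of the order}\label{sec:dd}

For a fixed integer $D$, JSW select the order by a version of the rule of \citet{ledwina}:
\[
\widehat K=\min\Big\{\operatorname*{arg\,max}_{1\le k\le D}\big(N\widehat\Psi_k^2-k\log N\big)\Big\}.
\]
Let $H_1'$ denote a fixed alternative with $\bm a_D\ne\bm0$, and let $K_0$ be the index of the first nonzero coordinate of $\bm a_D$. In Models I and II, put $\widetilde\Psi_k^2=\widehat\Psi_k^2$.

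\begin{theorem}\label{thm:dd}
Let the conditions of Theorem \ref{thm:common} or Theorem \ref{thm:hetero} be satisfied with $K=D$.
\begin{itemize}
\item[(1)] Under $H_0$, $\mathbb P(\widehat K=1)\to1$, and both $N\widehat\Psi_{\widehat K}^2$ and $N\widetilde\Psi_{\widehat K}^2$ converge in distribution to $\chi_1^2$.
\item[(2)] Under $H_1'$, $\mathbb P(\widehat K\ge K_0)\to1$, and both statistics tend to infinity in probability.
\end{itemize}
\end{theorem}

This contains all three parts of Theorem 10 of JSW. They also propose a finite-sample correction to the $\chi_1^2$ law. It is derived heuristically and is not part of their theorem, and we make no claim about it.

\section{Concluding remarks}\label{sec:end}

The limit theory of these tests reduces to Theorem \ref{thm:bound}. The expansion depends on the model only through the linear statistic $\sum_jN_ju_j$ and the mean squared error $U$, and the condition $J=o(N^{1/2})$ says that a remainder of order $J$ is small beside fluctuations of order $N^{1/2}$. For larger $J$ the inequality remains true but no longer identifies the limit. The results of \citet{ml} suggest that the special structure of normal residuals should then be used.

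\appendix
\section{Appendix}

An unmarked $\sum$ runs over all $N$ pairs $(i,j)$, and we drop the indices inside it. For example, $\sum u^2=\sum_jN_ju_j^2$.

\subsection{Proof of Theorem \ref{thm:bound}}

By scaling $g$, take $M=1$, so that $|d_2|\le1$. Put $t_j=\widehat\sigma_j/\sigma_j-1$ and $S=\sum(u^2+t^2)$. By the definition of the residuals,
\begin{equation}\label{eq:key}
e-u=(1+t)\,\widehat e,\quad\text{and on each block $t$ is constant and $\widehat e^{\,2}$ has average one.}
\end{equation}

We first bound $t$. Let $\|\cdot\|$ be the root mean square over one block. Then $1+t=\|e-u\|$, so the triangle inequality gives
\[
|t|\le\|u\|+\big|\|e\|-1\big|\le\|u\|+\big|\|e\|^2-1\big|.
\]
On a block of $n$ observations, $n\,\E[(\|e\|^2-1)^2]=\var[e^2]$. There are at most $J$ blocks, so
\begin{equation}\label{eq:t}
\E\sum t^2\le2U+2J\var[e^2].
\end{equation}

Next let $r=\widehat e-e$. By \eqref{eq:key}, $r=-u-t\widehat e$ and $\sum t^2\widehat e^{\,2}=\sum t^2$, so $\sum r^2\le2S$. Substituting $r=-(u+te)-tr$ in the linear term of Taylor's bound $|g(\widehat e)-g(e)-rg'(e)|\le r^2/2$, we get
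\begin{equation}\label{eq:A}
\Big|\sum\big\{g(\widehat e)-g(e)+(u+te)g'(e)\big\}\Big|
\le\sum\Big(\frac{r^2}2+|tr|\Big)\le\sum\Big(r^2+\frac{t^2}2\Big)\le\frac52S .
\end{equation}
Also by \eqref{eq:key}, $\sum(e-u)^2=\sum(1+t)^2$. Expanding the squares gives
\begin{equation}\label{eq:B}
\Big|\sum\Big\{\frac{e^2-1}{2}-ue-t\Big\}\Big|=\frac12\Big|\sum(t^2-u^2)\Big|\le\frac12S .
\end{equation}
Add $d_2$ times the sum on the left of \eqref{eq:B} to the sum on the left of \eqref{eq:A}. The result is
\[
\Big|R+\sum(u\alpha+t\beta)\Big|\le3S,\qquad\text{where}\quad
\alpha=g'(e)-d_1-d_2e,\quad\beta=eg'(e)-d_2 .
\]
The pairs $(\alpha_{ij},\beta_{ij})$ are i.i.d.\ and centered, with $\var[\alpha]\le4$ and $\var[\beta]\le1$. In terms of their group averages,
\[
\Big|\sum(u\alpha+t\beta)\Big|
=\Big|\sum_{j=1}^JN_j\big(u_j\bar\alpha_j+t_j\bar\beta_j\big)\Big|
\le\frac S2+\frac12\sum_{j=1}^JN_j\big(\bar\alpha_j^2+\bar\beta_j^2\big),
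\]
and each summand in the last sum has mean $\var[\alpha]+\var[\beta]\le5$. With \eqref{eq:t}, this gives
\[
\E|R|\le\frac72\E[S]+\frac52J\le\frac{21}2U+7J\var[e^2]+\frac52J\le11\big(U+J\,\E[e^4]\big).\qquad\square
\]

\subsection{Proof of Theorems \ref{thm:common} and \ref{thm:hetero}}

We treat the models together by setting $w_j=1$ in Models I and II, so that there $\bm V_K=\bm\Sigma_K$, $\bm\Lambda_K=\bm\Xi_K(1)$ and $\widetilde\Psi_K^2=\widehat\Psi_K^2$.

\medskip\noindent\emph{The expansion.}
For large $N$, every block contains a group with at least two observations. These are almost surely distinct, so $\widehat\sigma_j>0$. The function $g=\pi_k\circ\Phi$ has bounded derivatives $g'=\pi_k'(\Phi)\phi$ and $g''=\pi_k''(\Phi)\phi^2+\pi_k'(\Phi)\phi'$, and $\E[e^4]$ is bounded in $N$. Theorem \ref{thm:bound}, with \eqref{eq:u12} or \eqref{eq:u3} and Markov's inequality, gives \eqref{eq:exp12} and \eqref{eq:exp3}.

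\medskip\noindent\emph{The constants.}
Under $H_0$ we use Gaussian integration by parts, $\E[h'(e)]=\E[eh(e)]$, a familiar device in normality testing \citep{bm}. Taking $h(x)=\bm g(x)$ and $h(x)=x\bm g(x)$ gives $\bm d_1=\bm c_1$ and $\bm d_2=\bm c_2$. Thus $\bm\zeta(e,1)$ is $\bm g(e)$ minus its projection on the orthonormal variables $e$ and $(e^2-1)/\sqrt2$. Consequently
\[
\bm\Xi_K(w)=\bm\Sigma_K+(w-1)^2\bm c_1\bm c_1^\top,\qquad\bm\Lambda_K=\bm V_K .
\]
If $\bm b^\top\bm\Sigma_K\bm b=0$, then $\bm b^\top\bm\zeta(e,1)=0$ almost surely, so the bounded continuous function $\bm b^\top\bm g$ is a polynomial. It is then constant, and orthonormality forces $\bm b=\bm0$. Hence $\bm V_K\succeq\bm\Sigma_K\succ0$.

Under $H_{1L}$, the mean of any fixed function bounded by a multiple of $1+x^4$ is within $O(N^{-1/2})$ of its null value. As the $w_j$ are bounded, $\bm d_1-\bm c_1$, $\bm d_2-\bm c_2$ and $\bm\Lambda_K-\bm V_K$ are all $O(N^{-1/2})$. The averages $N^{-1}\sum we$ and $N^{-1}\sum(e^2-1)$ are $O_p(N^{-1/2})$, so replacing $\bm d_1,\bm d_2$ by $\bm c_1,\bm c_2$ changes the expansion by $O_p(N^{-1})$.

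\medskip\noindent\emph{The limit laws.}
The matrices $\bm V_K$ and $\bm\Lambda_K$ are bounded. It therefore suffices to prove (1)--(3) along subsequences on which they converge, say to $\bm V\succeq\bm\Sigma_K$ and $\bm\Lambda$. By the Lindeberg--Feller theorem \citep[Proposition 2.27]{vdv}, the row sums of an array of independent centered vectors $\bm X$ converge to $\mathcal N_K(\bm0,\bm\Lambda)$ if $\sum\var[\bm X]\to\bm\Lambda$ and $\sum\E[|\bm X|^2\mathbf 1\{|\bm X|>\epsilon\}]\to0$ for every $\epsilon>0$. Take $\bm X_{ij}=N^{-1/2}\bm\zeta(e_{ij},w_j)$. We have $|\bm\zeta(x,w_j)|\le G(x)=C(1+x^2)$ with $C$ independent of $j$ and $N$, so the second sum is at most
\[
\int G^2\,\mathbf 1\{G>\epsilon\sqrt N\}\,\mathrm d(\Phi+Q)\to0 .
\]
Since $J/N=o(N^{-1/2})$, the expansion yields
\[
\sqrt N(\bm T_K-\bm a_K)\dto\mathcal N_K(\bm0,\bm\Lambda).
\]
Under $H_0$ and $H_{1L}$ we have $\bm\Lambda=\bm V$, and $\sqrt N\bm a_K$ equals $\bm0$ and $\bm\Delta_K$, respectively. This proves (1) and (3). Assertion (2) follows from Slutsky's lemma and the identity
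\[
\widetilde\Psi_K^2-\bm a_K^\top\bm V_K^{-1}\bm a_K=(\bm T_K+\bm a_K)^\top\bm V_K^{-1}(\bm T_K-\bm a_K).
\]

\noindent\emph{The feasible statistic in Model III.}
Since $N_j\ge\underline qN/J$, inequality \eqref{eq:t} gives $\E[\max_jt_j^2]=O(J^2/N)\to0$. The ratio $\widehat w_j/w_j$ is $1+t_j$ times a weighted average of the numbers $(1+t_\ell)^{-1}$, so $\max_j|\widehat w_j-w_j|\pto0$. Hence $\widehat{\bm V}_K-\bm V_K\pto\bm0$. Together with $\bm V_K\succeq\bm\Sigma_K\succ0$, this gives $\widehat\Psi_K^2=(1+o_p(1))\widetilde\Psi_K^2$. $\square$

\subsection{Proof of Theorem \ref{thm:dd}}

The argument is the standard one, used by \citet{dl} and by JSW. We apply Theorem \ref{thm:common} or \ref{thm:hetero} to each order $k\le D$.

Under $H_0$, $\max_{k\le D}N\widehat\Psi_k^2=O_p(1)$, while $\widehat K\ge2$ forces this maximum to be at least $\log N$. Thus $\mathbb P(\widehat K=1)\to1$, and the $\chi_1^2$ limits follow from the case $K=1$.

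Under $H_1'$, both $\widehat\Psi_k^2$ and $\widetilde\Psi_k^2$ equal $\bm a_k^\top\bm V_k^{-1}\bm a_k+o_p(1)$. The leading term vanishes for $k<K_0$. For $k\ge K_0$ it is bounded away from zero, because $\bm a_k\neq\bm0$ and $\bm V_k$ is bounded. The penalties are $o(N)$, so $\mathbb P(\widehat K\ge K_0)\to1$. With probability tending to one, $N\widehat\Psi_{\widehat K}^2$ and $N\widetilde\Psi_{\widehat K}^2$ therefore exceed a fixed positive multiple of $N$. $\square$

\end{document}
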